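# Differentially Private Synthetic Data for Many Arbitrary Analyses at Nearly Linear Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private synthetic samples on which ordinary statistical procedures can be run without any correction for privacy. Let the records be i.i.d. from an arbitrary distribution on a finite set $\mathcal X$, and fix in advance $K$ arbitrary $[0,1]$-valued analyses of $m$ records each. We construct an $(\epsilon,\delta)$-differentially private synthetic sample of size $m$ that reproduces the expectation of every listed analysis to within $\alpha$. It uses $m\log|\mathcal X|\log(2K)\log(2/\delta)/(\alpha^2\epsilon)$ real records, up to factors polylogarithmic in $m$, $\log|\mathcal X|$ and $1/\alpha$. Under pure privacy, $m^{1+o(1)}$ records suffice when $\log K$, $\log|\mathcal X|$, $1/\alpha$ and $1/\epsilon$ are $m^{o(1)}$. The exponent one is optimal. Mechanisms that protect whole blocks of $m$ records, as subsample-and-aggregate does, need order $m^{3/2}$ records in the worst case for small $\delta$, and order $m^2$ under pure privacy. Our mechanisms are not computationally efficient.

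## 1 Introduction

A private release is easiest to use when the analyst can treat it as ordinary data. Anonymous (2026) achieves this for a clipped mean under differential privacy (DP). The curator releases block means with Laplace noise, and the empirical likelihood (EL) interval of Owen (1988) applies to them unchanged. That construction serves one question, and it relies on the small sensitivity of an average. Analysts also run rank tests, regressions, bootstraps and model selection, where one record can change the result entirely.

We ask how many real records $n$ are needed to produce $m$ synthetic records on which each of $K$ arbitrary procedures behaves as it would on real data. We assume nothing about the population beyond a finite domain, and nothing about the stability of the procedures.

Privatizing the procedures separately costs a power of $K$. The general way known to us to obtain logarithmic dependence on $K$ is to treat each block of $m$ records as one record in $\mathcal X^m$ and apply private query release. In its dependence on $m$, this takes order $m^2$ records under pure DP (Blum et al., 2008) and $m^{3/2}$ under approximate DP (Hardt & Rothblum, 2010; Feldman & Steinke, 2017). A confidence interval of length $m^{-1/2}$ then has length about $n^{-1/4}$ or $n^{-1/3}$. We remove this polynomial loss.

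We make four contributions.

- Under approximate DP, $m$ times polylogarithmic factors suffices at fixed accuracy and budget (Theorem 2.2). The main tool replaces arbitrary statistics by surrogates on which every record has small total influence (Lemma 2.1).
- Under pure DP, the dependence on $m$ can be reduced to $m^{1+1/t}\log m$ for any integer $t\ge1$, at the price of a factor $(\log 4K)^{t+2}$ (Theorem 2.3).
- Order $m$ is necessary, and mechanisms that protect whole blocks cannot improve the exponents $3/2$ and $2$ (Proposition 3.1).
- Listed interval procedures with finite-precision endpoints keep their coverage and power. For real-valued data with finite positive variance, unmodified EL has the nominal limiting coverage for the raw mean (Section 4).

**Related literature.** Subsample-and-aggregate (Nissim et al., 2007; Smith, 2011) and its refinements (Chadha et al., 2024; Steinke & Steinke, 2025) privatize one statistic at a time. Feldman & Steinke (2017) treat many estimators, and their population guarantees allow adaptive choice, which ours do not. Private sampling asks for closeness in total variation, and hence validity for all analyses. Its guarantees need a model or a sample size polynomial in $|\mathcal X|$ (Raskhodnikova et al., 2021; Cheu & Nayak, 2024; Zare Moayedi et al., 2026). Awan & Cai (2020) construct efficient synthetic data in parametric models.

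Nearly linear cost was known for averages of functions of single records, estimated to accuracy $m^{-1/2}$ (Hardt & Rothblum, 2010; Fitzsimons, 2026, for pure DP). It was also known for probabilities of rare events under approximate DP (Ghazi et al., 2025). We do not claim these cases. Protecting one entry of a block is the per-attribute privacy of Ghazi et al. (2023).

Our first mechanism builds on private multiplicative weights. Its privacy analysis is a weighted version of the idea that a record should pay only for positive answers that it influences (Kaplan et al., 2021; Cohen & Lyu, 2023). Birth–death generators are a standard device in Stein's method (Barbour, 1988). Our second mechanism uses the exponential mechanism with inverse sensitivity (McSherry & Talwar, 2007; Asi & Duchi, 2020), selection among private candidates (Liu & Talwar, 2019), and sampled mixtures of queries (Gaboardi et al., 2014). To our knowledge, Lemma 2.1 and the recursion of Section 2.2 are new.

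## 2 Algorithms and Theoretical Results

Two datasets are neighbors if they differ in one record. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(D)\in O)\le e^\epsilon\,\mathbb P(M(D')\in O)+\delta$ for all neighbors $D,D'$ and all events $O$. The case $\delta=0$ is pure $\epsilon$-DP. Throughout, $2\le|\mathcal X|<\infty$ and $\epsilon,\alpha\in(0,1]$, and $C$ denotes an absolute constant.

An *analysis* is any function $T:\mathcal X^m\to[0,1]$, such as the probability that a randomized test rejects on a given sample. The list $T_1,\dots,T_K$ is public and does not depend on the data. For a distribution $P$ on $\mathcal X$, define $\mu(P)\in[0,1]^K$ by
$$\mu_k(P)=\mathbb E\,T_k(X_1,\dots,X_m),\qquad X_i\overset{\text{i.i.d.}}{\sim}P.$$

A mechanism that maps $n$ records to a distribution $q$ on $\mathcal X$ is *$\alpha$-valid* if, for i.i.d. records from any $P$,
$$\mathbb E\,\|\mu(q)-\mu(P)\|_\infty\le\alpha. \tag{1}$$
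The synthetic sample $Y$ consists of $m$ independent draws from $q$. It satisfies $|\mathbb E\,T_k(Y)-\mu_k(P)|\le\alpha$ for every $k$.

It suffices to release an estimate $y$ of $\mu(P)$. If $q_y$ minimizes $\|\mu(q)-y\|_\infty$ over the simplex, then
$$\|\mu(q_y)-\mu(P)\|_\infty\le2\|y-\mu(P)\|_\infty. \tag{2}$$

### 2.1 Synthetic Data under Approximate Privacy

Split the data into $B$ blocks of $2m$ records. Let $\mathcal U=\{1,\dots,2m\}\times\mathcal X$, ordered lexicographically, and put $N=|\mathcal U|$. We identify a block $(x_1,\dots,x_{2m})$ with the set $\{(i,x_i):i\le 2m\}$, so that the data become sets $A_1,\dots,A_B\subseteq\mathcal U$.

For $A\subseteq\mathcal U$, let $\pi_A$ be the uniform distribution on subsets of $A$, and put $\pi=B^{-1}\sum_j\pi_{A_j}$. We write $\pi f$ for the expectation of $f$ under $\pi$.

Let $f_k(S)$ be $T_k$ evaluated at the $\mathcal X$-values of the first $m$ elements of $S$, with $f_k(S)=0$ if $|S|<m$. For i.i.d. data,
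$$\mathbb E\,\pi_{A_j}f_k=\kappa\mu_k(P),\qquad \kappa=\mathbb P(\mathrm{Bin}(2m,1/2)\ge m)\ge\tfrac12. \tag{3}$$

Multiplicative weights learns all the numbers $\pi f_k$ with order $m\log N$ updates at fixed accuracy. The difficulty is that one record may influence every update. Its influence also depends on the other confidential records, so it cannot be tracked publicly. We therefore modify the statistics themselves.

**The smoother.** An *edge* is a pair $e=(S,u)$ with $S\subseteq\mathcal U$ and $u\in\mathcal U\setminus S$. Write $\partial h(e)=h(S\cup\{u\})-h(S)$. A smoother stores two positive rates for each edge. They define a continuous-time Markov chain that moves from $S$ to $S\cup\{u\}$ at rate $b(e)$ and back at rate $w(e)$.

Let $\mathcal L$ be the generator of this chain. On input $f:2^{\mathcal U}\to[0,1]$, the smoother outputs
$$\phi=(I-\mathcal L)^{-1}f.$$
Thus $\phi(S)$ is the expected value of $f$ after running the chain from $S$ for an independent $\mathrm{Exp}(1)$ time. In particular, $0\le\phi\le1$.

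The smoother has a step size $0<\gamma\le1/24$ and an integer horizon $U\ge2$. Set
$$Z=4UN,\qquad G=1+\log Z,\qquad \theta=2\gamma^2/G.$$
Initially $w\equiv1/(NZ)$ and $b\equiv w/Z$. An *update* with input $f$, current output $\phi$ and sign $\sigma\in\{-1,0,1\}$ makes the simultaneous replacements
$$b\leftarrow b\exp\{\partial(\sigma\gamma\phi-4\gamma^2\phi^2)\}+\frac{\theta w(\partial\phi)^2}{Z},\qquad w\leftarrow w+\theta w(\partial\phi)^2. \tag{4}$$
The second rule makes the chain delete a record faster in the contexts where it has been influential. The first rule learns what to insert in its place. The smoother never reads the data.

**Algorithm 1.** Set
$$L=\lceil\log_2(1+m\log N)\rceil,\qquad \gamma=\frac{\alpha}{192(L+1)},\qquad U=\lfloor2^{L+2}/\gamma^2\rfloor+1,$$
$$R=\Big\lceil\log_2\frac{4(K+U)}\alpha\Big\rceil,\qquad \lambda=\frac1{6\gamma}\log\frac{4(K+U)(L+1)R}{\alpha}.$$
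Initialize $L$ smoothers and the distribution $Q(S)\propto N^{-|S|}$ on $2^{\mathcal U}$. For each $k=1,\dots,K$, repeat the following round until one ends without an alarm.

1. Put $\phi_0=f_k$. For $1\le\ell\le L$, let $\phi_\ell$ be the output of smoother $\ell$ on input $\phi_{\ell-1}$. Let $\phi_{L+1}$ be the constant $Q\phi_L$. Put $g_\ell=\phi_{\ell-1}-\phi_\ell$.
2. Check each pair $(\ell,\sigma)\in\{1,\dots,L+1\}\times\{\pm1\}$ a total of $R$ times, in a fixed order, stopping at the first alarm. A check uses fresh randomness and raises an alarm with probability
$$\tfrac12\min\{1,\exp[\lambda(\sigma\pi g_\ell-12\gamma)]\}. \tag{5}$$
3. After an alarm $(\ell,\sigma)$, make the following updates, using the functions from step 1.
   - If $\ell\le L$, update smoother $\ell$ with sign $\sigma$.
   - If $\ell=L+1$, multiply $Q$ by $e^{\sigma\gamma\phi_L}$ and normalize.
   - If $\ell\ge2$, also update smoother $\ell-1$ with sign $0$.
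4. If the round has no alarm, set $y_k=Q\phi_L/\kappa$.

Abort and return the uniform distribution on $\mathcal X$ once there have been $U$ alarms in total, or more than $2/\gamma^2$ alarms at level $\ell=1$. Otherwise return $q_y$.

#### 2.1.1 Theoretical Analysis

The analysis rests on a deterministic property of (4), which holds for all possible blocks at once.

**Lemma 2.1 (Smoothing).** *Consider any sequence of $t\le U$ updates of a smoother, with inputs $f^{(s)}$, outputs $\phi^{(s)}$ and signs $\sigma_s$. For every $A\subseteq\mathcal U$:*

*(a)* $\displaystyle\gamma\sum_{s\le t}\sigma_s\,\pi_A\big(f^{(s)}-\phi^{(s)}\big)\le2+2\gamma^2t$;

*(b)* $\displaystyle\sum_{s\le t}\big(\pi_{A\cup\{u\}}\phi^{(s)}-\pi_A\phi^{(s)}\big)^2\le\frac{G^2}{2\gamma^2}$ *for every $u\notin A$.*

Part (b) bounds the total squared influence of a record by a polylogarithm of the horizon. For the unsmoothed inputs, this sum can be of order $t$.

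Part (a) shows that only about a third of a smoother's updates can be corrections of a bias of size $6\gamma$ or more. As a result, the number of alarms roughly halves from each level to the one below. The raw statistic enters only at level 1, where $O(\gamma^{-2})$ alarms occur.

**Theorem 2.2.** *Let $0<\delta\le1/2$ and $\iota=\log\{4m\log(2|\mathcal X|)/\alpha\}$. For any analyses $T_1,\dots,T_K$, Algorithm 1 with $B=\lfloor n/(2m)\rfloor$ is $(\epsilon,\delta)$-DP and $\alpha$-valid whenever*
$$n\ \ge\ C\,m\,\frac{\iota^{5/2}\,(\iota+\log|\mathcal X|)\,(\iota+\log K)\,\log(2/\delta)}{\alpha^2\epsilon}.$$

The proofs are in Sections A and B. Privacy holds for all datasets, and the i.i.d. assumption is used only for validity.

### 2.2 Synthetic Data under Pure Privacy

Bounds on squared influences do not give pure DP, so we use a different construction. With blocks of $m$ records, the exponential mechanism can release block averages that are nearly correct for some dataset close to the true one. Suppose that it is off by $r$ records per block on average.

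We compose the analyses with a public map that edits each block to raise a sparse mixture of the analyses. An average of a few suitably chosen edited releases is accurate for the true dataset. The maps can be described with about $r$ bits, up to logarithmic and accuracy factors. A second exponential mechanism can therefore select them while being off by far fewer than $r$ records per block. Section C defines this step and iterates it $t$ times.

**Theorem 2.3.** *For every integer $t\ge1$ and any analyses $T_1,\dots,T_K$, there is an $\epsilon$-DP, $\alpha$-valid mechanism whenever*
$$n\ \ge\ m^{1+1/t}\,\frac{\log(em|\mathcal X|)}{\epsilon}\left(\frac{Ct^2\log(4K)}{\alpha^2}\right)^{t+2}.$$
*In particular, $n=m^{1+o(1)}$ suffices if $\log K$, $\log|\mathcal X|$, $1/\alpha$ and $1/\epsilon$ are at most $m^{o(1)}$.*

## 3 Comparison

Call a mechanism on $n=mB$ records *block-private* if its privacy guarantee also holds when one of $B$ fixed disjoint blocks of $m$ records is replaced entirely. Evaluating the analyses on these blocks and passing the results to a private aggregator always gives such a mechanism.

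**Proposition 3.1 (Lower bounds).** *For every $m$ and in each setting below, there is a list of analyses for which any $(1/20)$-valid mechanism obeys the stated bound.*

*(a) With $|\mathcal X|=2$ and $K=1$, $(\epsilon,\delta)$-DP requires $n\ge2m/\{3(\epsilon+\delta)\}$.*

*(b) With $|\mathcal X|=2^d+1$ and $K=d$, $\epsilon$-DP requires $n\ge m(d-1)(\log2)/(3\epsilon)$.*

*(c) With $|\mathcal X|=2m$ and $K=m$, $(\epsilon,\delta)$ block privacy requires $n\ge m^2/(2\epsilon)$ if $\delta=0$, and $n\ge m^{3/2}/(18\epsilon)$ if $\delta\le\epsilon/\sqrt m$.*

Table 1 summarizes the dependence on $m$. By part (b), the factor $\log|\mathcal X|/\epsilon$ in Theorem 2.3 is also necessary.

*Table 1: Worst-case number of real records at fixed $\epsilon$ and $\alpha=1/20$, with $K$, $|\mathcal X|$ and $1/\delta$ between $2m$ and a fixed power of $m$. Tildes hide powers of $\log m$.*

| | Pure DP | Approximate DP |
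|---|---|---|
| Best block-private mechanism | $\tilde\Theta(m^2)$ | $\tilde\Theta(m^{3/2})$ |
| Theorems 2.2 and 2.3 | $m^{1+o(1)}$ | $\tilde O(m)$ |
| Lower bound for all mechanisms | $\Omega(m)$ | $\Omega(m)$ |

## 4 Confidence Intervals from the Synthetic Sample

Although coverage refers to an unknown parameter value, it can be encoded in a public list of analyses.

**Corollary 4.1.** *Let $I_1,\dots,I_{K_0}$ be possibly randomized procedures on $\mathcal X^m$ that return intervals with endpoints in a finite set $\Theta\subset\mathbb R$. Apply either theorem with $K=K_0(2|\Theta|+1)$. The synthetic sample $Y$ can be made to satisfy, for every $P$ and $X\sim P^m$,*
$$\max_k\ \sup_{z\in\mathbb R}\ \big|\mathbb P(z\in I_k(Y))-\mathbb P(z\in I_k(X))\big|\le\alpha.$$

Taking $z$ to be the true parameter gives coverage, and other values of $z$ give power.

Since the domain size enters only through its logarithm, we can also use a clipping range so wide that clipping has no asymptotic effect. For $c>0$, Owen's interval is
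$$[e_-(x),e_+(x)]=\Big\{\sum_{i=1}^mp_ix_i:\ p_i>0,\ \sum_ip_i=1,\ -2\sum_i\log(mp_i)\le c\Big\}.$$

**Corollary 4.2.** *Fix $\epsilon$ and $c$. For large $n$ there are mechanisms on $\mathbb R^n$ that release $m$ synthetic records $Y$, with $m=\lfloor n/\log^8n\rfloor$ under $(\epsilon,n^{-2})$-DP or $m=n^{1-o(1)}$ under $\epsilon$-DP, and have the following property. For i.i.d. data from any fixed law with mean $\mu_0$ and variance $0<\sigma_0^2<\infty$,*
$$\frac{\sqrt m\,(e_\pm(Y)-\mu_0)}{\sigma_0}\xrightarrow{D}N(\pm\sqrt c,1),\qquad \mathbb P\big(e_-(Y)\le\mu_0\le e_+(Y)\big)\to\mathbb P(\chi_1^2\le c).$$
*Polynomially many further analyses of the discretized records may be added to the list without affecting these conclusions.*

A mechanism built for one mean can give a shorter interval. The advantage here is that one sample serves the entire list.

## 5 Conclusion

On a finite domain, private synthetic data can preserve the operating characteristics of many arbitrary, prespecified procedures at a sample cost nearly linear in the synthetic sample size. This needs neither a population model nor a sensitivity bound. The results concern sample complexity only: both mechanisms take at least exponential time, and we have not optimized constants or logarithmic factors. We leave open whether the factor $m^{o(1)}$ under pure privacy can be made polylogarithmic.

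## A Proof of Lemma 2.1

Fix $A\subseteq\mathcal U$. For an edge $e=(S,u)$, put
$$\nu(e)=\pi_A(S),\qquad a(e)=w(e)\,\mathbb I(u\in A).$$
The rates $a$ are the birth rates that would make $\pi_A$ stationary. We track their divergence from the actual rates $b$. Unindexed sums run over all edges.

**Step 1 (generator identities).** For $u\notin S$ we have $\pi_A(S\cup\{u\})=\pi_A(S)\mathbb I(u\in A)$. Collecting the birth term and the death term of each edge gives, for every $h$,
$$\pi_A(\mathcal Lh)=\sum\nu\,(b-a)\,\partial h. \tag{6}$$

Let $\phi=(I-\mathcal L)^{-1}f$, so that $\mathcal L\phi=\phi-f$, and define
$$\mathcal E=\sum\nu\,(a+b)(\partial\phi)^2.$$
At each state, $\mathcal L(\phi^2)-2\phi\mathcal L\phi$ is the sum over transitions of the rate times the squared jump of $\phi$. Its $\pi_A$-mean is therefore $\mathcal E$. Since $\phi(\phi-f)\ge-f^2/4\ge-1/4$,
$$\pi_A\mathcal L(\phi^2)\ge\mathcal E-\tfrac12. \tag{7}$$

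**Step 2 (the potential).** Let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$, with $\mathrm{kl}(0,y)=y$. This function is nonnegative, jointly convex and homogeneous of degree one, hence subadditive. Define
$$H_A=\sum\nu\,\mathrm{kl}(a,b),\qquad W_A=\sum\nu a,\qquad V_A=\sum\nu\,(w-a),$$
$$\Psi_A=H_A+W_A-V_A/Z.$$
Initially $H_A\le W_A\log Z+V_A/Z$ and $W_A\le1/Z$. Hence the initial potential is at most $(1+\log Z)/Z\le1$.

We claim that each update satisfies
$$\Delta\Psi_A\le-\sigma\gamma\,\pi_A(f-\phi)+2\gamma^2. \tag{8}$$
We perform (4) in two stages, with $\phi$ and $\mathcal E$ computed from the rates before the update.

First multiply $b$ by $e^{\partial h}$, where $h=\sigma\gamma\phi-4\gamma^2\phi^2$. Because $\gamma\le1/24$,
$$(\partial h)^2\le(\gamma+8\gamma^2)^2(\partial\phi)^2\le2\gamma^2(\partial\phi)^2.$$
Only $H_A$ changes. Using $e^x\le1+x+x^2$ for $|x|\le1$, then (6) and (7),
$$\begin{aligned}
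\Delta H_A&=\sum\nu\,\{-a\,\partial h+b(e^{\partial h}-1)\}\\
&\le\pi_A(\mathcal Lh)+2\gamma^2\mathcal E\\
&\le-\sigma\gamma\,\pi_A(f-\phi)+2\gamma^2-2\gamma^2\mathcal E.
\end{aligned}$$

Next add $v=\theta w(\partial\phi)^2$ to $w$ and $v/Z$ to $b$. By subadditivity, $\mathrm{kl}(a,b)$ grows by at most $\mathrm{kl}(v,v/Z)\le v\log Z$ on an edge with $u\in A$. On any other edge it grows by $v/Z$. Thus
$$\Delta H_A\le(\log Z)\,\Delta W_A+\Delta V_A/Z.$$
Moreover, $\Delta W_A=\theta\sum\nu a(\partial\phi)^2\le\theta\mathcal E$. This stage therefore raises $\Psi_A$ by at most $G\theta\mathcal E=2\gamma^2\mathcal E$. Adding the two stages proves (8).

**Step 3 (a bound for all sets).** After $t\le U$ updates, (8) gives $\Psi_A\le1+U(\gamma+2\gamma^2)\le U$ for every $A$. Let $W_*$ be the maximum of $W_A$ over all $A\subseteq\mathcal U$ at that time.

For $u\notin A$, keeping only the edges $(S,u)$ in $W_{A\cup\{u\}}$ shows that
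$$\pi_Aw(\cdot,u)\le2W_{A\cup\{u\}}\le2W_*. \tag{9}$$
Summing over $u\notin A$ gives $V_A/Z\le W_*/(2U)$. Since $H_A\ge0$,
$$W_A\le\Psi_A+V_A/Z\le U+W_*/2.$$
Maximizing over $A$ yields $W_*\le2U$. It follows that $V_A/Z\le1$, and so $\Psi_A\ge-1$. Summing (8) over the updates now proves (a).

**Step 4 (total influence).** Since $1+x\ge e^{x/2}$ on $[0,1]$, the final death rates satisfy
$$w(e)\ge\frac1{NZ}\exp\Big\{\frac\theta2\sum_{s\le t}(\partial\phi^{(s)}(e))^2\Big\}.$$
For $u\notin A$, Jensen's inequality and (9) give
$$\frac\theta2\sum_{s\le t}\pi_A\big[(\partial\phi^{(s)}(\cdot,u))^2\big]\le\log(4UNZ)=2\log Z\le 2G.$$
Finally, $\pi_{A\cup\{u\}}\phi-\pi_A\phi=\frac12\pi_A[\partial\phi(\cdot,u)]$. By Cauchy–Schwarz, the sum in (b) is at most $G/\theta=G^2/(2\gamma^2)$. ∎

## B Proof of Theorem 2.2

We prove the theorem under the condition
$$B\ge\max\Big\{\frac{40\lambda\sqrt L\,G\log(2/\delta)}{\gamma\epsilon},\ \frac{128\log(2K)}{\alpha^2}\Big\}. \tag{10}$$
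The stated sample size implies (10). Indeed, $L$ and $\log U$ are $O(\iota)$, while $G=O(\iota+\log|\mathcal X|)$ and $\lambda/\gamma=O(\iota^2(\iota+\log K)/\alpha^2)$.

The *transcript* is the sequence of outcomes of the checks. It determines the smoothers, $Q$, the functions $g_\ell$ and the output. An alarm updates each smoother at most once, so Lemma 2.1 applies to every smoother along every transcript.

**Step 1 (sensitivity of the alarms).** Fix neighboring datasets, with associated measures $\pi$ and $\pi'$. Their differing blocks have the form $A\cup\{u\}$ and $A\cup\{u'\}$. Write $\nabla h=\pi_{A\cup\{u\}}h-\pi_{A\cup\{u'\}}h$, so that $\pi h-\pi'h=\nabla h/B$.

By Lemma 2.1(b), applied to $u$ and to $u'$, the sum of $(\nabla\phi)^2$ over the updates of one smoother is at most $2G^2/\gamma^2$. At an alarm of level $\ell$,
$$(\nabla g_\ell)^2\le2(\nabla\phi_{\ell-1})^2+2(\nabla\phi_\ell)^2.$$
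Each smoother whose output appears on the right is updated at that alarm. Also $\nabla\phi_{L+1}=0$ and $|\nabla\phi_0|\le1$, and there are at most $3/\gamma^2$ alarms at level 1. Consequently,
$$\sum_{\text{alarms}}(\nabla g_\ell)^2\le\frac{6+4LG^2}{\gamma^2}\le\frac{10LG^2}{\gamma^2}.$$

For a check at level $\ell$, put $s=\lambda|\nabla g_\ell|/B$. By (5), its alarm probabilities $p,p'\in(0,\frac12]$ under the two datasets satisfy $|\log(p/p')|\le s$. With $\rho=\epsilon/\{10\log(2/\delta)\}$, condition (10) gives
$$\sum_{\text{alarms}}s^2\le\rho^2\quad\text{along every transcript.} \tag{11}$$
Any check can be an alarm, so (11) also shows that $s\le\rho$ for every check.

**Step 2 (privacy).** Put $\tau=1/(10\rho)\ge1$. Condition on the transcript before a check, and let $\xi$ be the log-likelihood ratio of its outcome. Expectations are under the first dataset.

On an alarm, $|\xi|\le s$. Otherwise $|\xi|\le2|p-p'|\le3ps$. Hence $|\tau\xi|\le1$ and
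$$\mathbb E\xi^2\le ps^2+9p^2(1-p)s^2\le4ps^2.$$
From $1=\mathbb Ee^{-\xi}\le1-\mathbb E\xi+\mathbb E\xi^2$ we obtain $\mathbb E\xi\le\mathbb E\xi^2$. Therefore
$$\mathbb Ee^{\tau\xi}\le1+\tau\mathbb E\xi+\tau^2\mathbb E\xi^2\le1+8\tau^2ps^2.$$

Now multiply the alarm term of this expectation by $e^{-10\tau^2s^2}$. Since $\tau s\le0.1$, the expectation decreases by at least
$$pe^{-0.1}\big(1-e^{-10\tau^2s^2}\big)\ge8\tau^2ps^2.$$
Thus $\mathbb E\exp\{\tau\xi-10\tau^2s^2\,\mathbb I(\text{alarm})\}\le1$.

The number of checks is bounded. Iterating this inequality and using (11), the total privacy loss $\Xi$ satisfies $\mathbb Ee^{\tau\Xi}\le e^{0.1}$. By Markov's inequality,
$$\mathbb P(\Xi>\epsilon)\le e^{0.1-\tau\epsilon}\le\delta.$$
The transcript, and hence the output, is $(\epsilon,\delta)$-DP.

**Step 3 (the number of alarms).** Call an alarm *false* if $\sigma\pi g_\ell<6\gamma$. Call a round *faulty* if it ends without an alarm although $|\pi g_\ell|\ge12\gamma$ for some $\ell$.

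There are at most $K+U$ rounds, each with at most $2(L+1)R$ checks. Given the past, a check is a false alarm with probability at most $\frac12e^{-6\gamma\lambda}$, and a round is faulty with probability at most $2^{-R}$. By the choice of $\lambda$ and $R$, neither ever occurs with probability at least $1-\alpha/2$. We work on this event.

Let $n_\ell$ be the number of alarms at level $\ell$ up to any given time. Initially $Q(S)\ge e^{-1}N^{-|S|}$, and $|S|$ has mean $m$ under $\pi$. Thus initially
$$\mathrm{KL}(\pi\|Q)\le1+m\log N\le2^L.$$
By Hoeffding's lemma, an update of $Q$ changes this divergence by
$$-\sigma\gamma\,\pi\phi_L+\log Qe^{\sigma\gamma\phi_L}\le-\sigma\gamma\,\pi g_{L+1}+\gamma^2/8\le-\gamma^2.$$
Hence $n_{L+1}\le2^L/\gamma^2$.

Smoother $\ell$ has received $n_\ell$ updates with nonzero sign and $n_{\ell+1}$ with sign zero. Averaging Lemma 2.1(a) over $A_1,\dots,A_B$ gives
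$$6\gamma^2n_\ell\le2+2\gamma^2(n_\ell+n_{\ell+1}),\qquad\text{that is,}\qquad n_\ell\le\frac1{2\gamma^2}+\frac{n_{\ell+1}}2.$$
Downward induction yields $n_\ell\le(1+2^{\ell-1})/\gamma^2\le2^\ell/\gamma^2$. In particular, $n_1\le2/\gamma^2$ and $\sum_\ell n_\ell<U$. The algorithm therefore does not abort.

**Step 4 (validity).** In the last round for $f_k$, the functions $g_\ell$ sum to $f_k-\kappa y_k$. That round is not faulty, so
$$|\pi f_k-\kappa y_k|\le12\gamma(L+1)=\alpha/16.$$
Let $\zeta=\max_k|\pi f_k-\kappa\mu_k(P)|$. The blocks are independent, so (3), Hoeffding's maximal inequality and (10) give
$$\mathbb E\zeta\le\sqrt{\log(2K)/(2B)}\le\alpha/16.$$
By (2) and $\kappa\ge1/2$, the error $\|\mu(q_y)-\mu(P)\|_\infty$ is at most $4(\alpha/16+\zeta)$ on the event of Step 3. Off that event it is at most 1. Its expectation is at most $\alpha/4+\alpha/4+\alpha/2=\alpha$. ∎

## C Proof of Theorem 2.3

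The notation introduced here is local to this section. Write $D=(S_1,\dots,S_B)$ with $S_j\in\mathcal X^m$, and let $d$ be Hamming distance counted in records. For $\Phi:\mathcal X^m\to[0,1]^K$, define
$$\bar\Phi(D)=\frac1B\sum_j\Phi(S_j),\qquad d_c(D,y)=\min\{d(D,D'):\|\bar\Phi(D')-y\|_\infty\le c\},$$
with $\min\varnothing=\infty$.

Let $\mathcal P(\epsilon',c,r)$ be the following statement: for every $\Phi$ there is an $\epsilon'$-DP mechanism, with finite range in $[0,1]^K$, whose output $y$ satisfies $\mathbb E\,d_c(D,y)\le rB$ for every $D$. Set
$$a=\frac{\alpha}{8(t+1)},\qquad J=\Big\lceil\frac{\log(4K)}{2a^2}\Big\rceil,\qquad \Lambda=\log(em|\mathcal X|).$$
By Hoeffding's inequality, the average of $J$ i.i.d. vectors in $[0,1]^K$ is within $a$ of its mean in $\ell_\infty$ with probability at least $1/2$.

**Step 1 (reweighting).** Suppose that $M$ is $\epsilon_1$-DP with finite range and mass function $M_D$. Suppose also that $\mathbb P(\|M(D)-\bar\Phi(D)\|_\infty\le c)\ge e^{-h}$ for all $D$. Define
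$$M'_D(y)=\frac{M_D(y)\,e^{-\epsilon_2d_c(D,y)}}{Z_D},$$
where $Z_D\ge e^{-h}$ is the normalizing constant.

For fixed $y$, the function $d_c(\cdot,y)$ is either identically infinite or 1-Lipschitz. Between neighbors, the numerator and the denominator therefore each change by a factor of at most $e^{\epsilon_1+\epsilon_2}$. So $M'$ is $2(\epsilon_1+\epsilon_2)$-DP. Its output satisfies
$$\epsilon_2\,\mathbb E\,d_c(D,y)=-\log Z_D-\mathrm{KL}(M'_D\|M_D)\le h. \tag{12}$$

**Step 2 (the initial mechanism).** Let $M$ ignore the data and average $\Phi$ over $J$ independent uniform elements of $\mathcal X^m$. Sampling blocks from $D$ shows that some $J$-tuple has average within $a$ of $\bar\Phi(D)$. Step 1 applies with $\epsilon_1=0$, $\epsilon_2=\epsilon_0/2$ and $h=mJ\Lambda$. Thus, for every $\epsilon_0>0$,
$$\mathcal P\Big(\epsilon_0,\ a,\ \frac{2mJ\Lambda}{B\epsilon_0}\Big)\quad\text{holds.} \tag{13}$$

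**Step 3 (reducing the distance).** We show that, for $r\ge1$,
$$\mathcal P(\epsilon',c,r)\ \Longrightarrow\ \mathcal P\Big(4J\epsilon',\ c+2a,\ \frac{18\,r\Lambda\log(2K)}{a^2B\epsilon'}\Big). \tag{14}$$

Fix $\Phi$, and put $v=a/(4r)$ and $p=\lceil8r\Lambda/a^2\rceil$. Let $\Omega$ be the set of averages of $p$ signed coordinate vectors of $\mathbb R^K$, so that $|\Omega|\le(2K)^p$. For each $\omega\in\Omega$, fix an editing map
$$E_\omega(S)\in\operatorname*{arg\,max}_{S'\in\mathcal X^m}\{\langle\omega,\Phi(S')\rangle-v\,d(S,S')\}.$$
Let $y_\omega$ be the output on $D$ of the mechanism that $\mathcal P(\epsilon',c,r)$ provides for $\Phi\circ E_\omega$.

We claim that for every $D$ and every $w$ with $\|w\|_1\le1$, some $\omega\in\Omega$ satisfies
$$\langle w,\ \mathbb Ey_\omega-\bar\Phi(D)\rangle\ge-(c+a). \tag{15}$$

To choose $\omega$, average $p$ i.i.d. signed coordinate vectors with mean $w$, and consider
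$$\xi_j=\max_{S\in\mathcal X^m}\{\langle\omega-w,\Phi(S)-\Phi(S_j)\rangle-v\,d(S,S_j)\}.$$
With $z=\Lambda/v$, Hoeffding's lemma gives
$$\mathbb Ee^{z\xi_j}\le e^{z^2/(2p)}\sum_Se^{-\Lambda d(S,S_j)}\le e^{z^2/(2p)}(1+1/m)^m.$$
Hence $\mathbb E\xi_j\le z/(2p)+1/z\le a/2$. Fix an $\omega$ for which $B^{-1}\sum_j\xi_j\le a/2$.

Given $y_\omega$, let $D'=(S'_1,\dots,S'_B)$ attain $d_c(D,y_\omega)$ for the map $\Phi\circ E_\omega$, and put $S''_j=E_\omega(S'_j)$. The true block $S_j$ is a competitor in the maximization that defines $S''_j$. Therefore
$$\langle\omega,\Phi(S''_j)-\Phi(S_j)\rangle\ge v\,d(S'_j,S''_j)-v\,d(S'_j,S_j).$$
The definition of $\xi_j$ and the triangle inequality then give
$$\langle w,\Phi(S''_j)-\Phi(S_j)\rangle\ge-2v\,d(S'_j,S_j)-\xi_j.$$
Average this over $j$ and take expectations. The vector $y_\omega$ is within $c$ of $B^{-1}\sum_j\Phi(S''_j)$, and $\mathbb E\,d(D,D')\le rB$. The left side of (15) is thus at least $-c-2vr-a/2=-(c+a)$, as claimed.

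By (15) and the minimax theorem, some distribution of $\omega$ makes the overall mean of $y_\omega$ lie within $c+a$ of $\bar\Phi(D)$ in $\ell_\infty$. The average of $J$ independent runs, each with its own draw of $\omega$, is within $c+2a$ with probability at least $1/2$. Hence some fixed tuple $(\omega_1,\dots,\omega_J)$, depending on $D$, also succeeds with probability at least $1/2$.

Now let $M$ draw a tuple uniformly from $\Omega^J$, run the $J$ corresponding mechanisms independently, and average their outputs. This mechanism is $J\epsilon'$-DP. For every $D$, it is within $c+2a$ of $\bar\Phi(D)$ with probability at least $\frac12(2K)^{-pJ}$. Apply Step 1 with $\epsilon_1=\epsilon_2=J\epsilon'$ and $h=2pJ\log(2K)$. Since $p\le9r\Lambda/a^2$, inequality (12) gives (14).

**Step 4 (iteration).** Let $\epsilon_0=\epsilon/(4J)^t$ and $\vartheta=am^{-1/t}$. Since $J\le\log(4K)/a^2$, the stated sample size ensures that $B=\lfloor n/m\rfloor$ satisfies
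$$B\ge\frac{18\Lambda\log(4K)}{a^2\vartheta\,\epsilon_0}.$$
The radius in (13) is then at most $m\vartheta$. Each application of (14) replaces a radius $r$ by at most $\vartheta\max(r,1)$. After $t$ applications, the radius is at most $\max(m\vartheta^{t+1},\vartheta)\le a$. This proves $\mathcal P(\epsilon,(2t+1)a,a)$.

Take $\Phi=(T_1,\dots,T_K)$. Because $\|\bar\Phi(D)-\bar\Phi(D')\|_\infty\le d(D,D')/B$, the output satisfies
$$\mathbb E\|y-\bar\Phi(D)\|_\infty\le(2t+2)a=\alpha/4.$$
For i.i.d. data, $\mathbb E\|\bar\Phi(D)-\mu(P)\|_\infty\le\sqrt{\log(2K)/(2B)}\le\alpha/4$. By (2), $q_y$ is $\alpha$-valid. The last assertion of the theorem follows by letting $t\to\infty$ sufficiently slowly. ∎

## D Proof of Proposition 3.1

Put $\kappa_m=1-(1-1/m)^m>0.6$. By Markov's inequality, a $(1/20)$-valid mechanism has $\|\mu(q)-\mu(P)\|_\infty<0.3$ with probability at least $5/6$.

(a) Let $T$ indicate that some record equals 1. Its mean is $0$ under $\mathrm{Bernoulli}(0)$ and $\kappa_m$ under $\mathrm{Bernoulli}(1/m)$. The two output laws are therefore at total variation distance at least $2/3$. The datasets differ in $n/m$ records on average, and each change moves the output law by at most $\epsilon+\delta$ in total variation. Hence $(n/m)(\epsilon+\delta)\ge2/3$.

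(b) Let $\mathcal X=\{*\}\cup\{0,1\}^d$. For $v\in\{0,1\}^d$, let $P_v$ put mass $1/m$ on $v$ and the rest on $*$. Let $T_k$ indicate that some record other than $*$ has $k$th bit 1. Then $\mu(P_v)=\kappa_mv$, so $v$ can be decoded from $q$ with probability at least $5/6$.

With probability at least $2/3$, at most $3n/m$ records differ from $*$. By group privacy, the decoder returns $v$ on the dataset $(*,\dots,*)$ with probability at least $\frac12e^{-3\epsilon n/m}$. Summing over the $2^d$ values of $v$ proves the bound.

(c) Let $\mathcal X=\{1,\dots,m\}\times\{\pm1\}$. For $v\in[-1,1]^m$, put $P_v(k,s)=(1+sv_k)/(2m)$. Let $T_k=(1+s)/2$, where $s$ is the sign of the first record with index $k$, and let $T_k=1/2$ if there is no such record. Then $\mu_k(P_v)=(1+\kappa_mv_k)/2$.

Suppose that $\delta=0$. Every $v\in\{\pm1\}^m$ can be decoded with probability at least $5/6$, and any two datasets differ in at most $B$ blocks. Hence $2^m\cdot\frac56e^{-\epsilon B}\le1$, which gives $B\ge m/(2\epsilon)$.

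For $\delta\le\epsilon/\sqrt m$ we use the fingerprinting argument of Dwork et al. (2015). Draw $v$ uniformly from $[-1,1]^m$, and let $\hat v_k$ be $(2\mu_k(q)-1)/\kappa_m$ clipped to $[-1,1]$. Validity gives $\mathbb E|\hat v_k-v_k|\le1/6$, so $\mathbb E\,v_k\hat v_k\ge1/6$.

For the records $(k_i,s_i)$ of block $j$, put $F_j=\sum_i\hat v_{k_i}(s_i-v_{k_i})$. Differentiating the likelihood and integrating by parts,
$$\sum_j\mathbb EF_j=\sum_k\mathbb E\Big[(1-v_k^2)\frac{\partial}{\partial v_k}\mathbb E(\hat v_k\mid v)\Big]=2\sum_k\mathbb E\,v_k\hat v_k\ge\frac m3.$$
Define $F'_j$ in the same way, but compute $\hat v$ after replacing block $j$ by an independent copy. Then $\mathbb EF'_j=0$ and $\mathbb E(F'_j)^2\le m$. Both variables are bounded by $2m$ in absolute value. Applying block privacy to their positive and negative parts gives
$$\mathbb EF_j\le\sinh(\epsilon)\,\mathbb E|F'_j|+4\delta m\le6\epsilon\sqrt m.$$
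Hence $B\ge\sqrt m/(18\epsilon)$. ∎

## E Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, the points of $\Theta$ and the open intervals that they determine divide $\mathbb R$ into $2|\Theta|+1$ pieces. The analysis $x\mapsto\mathbb P(z\in I_k(x))$ depends on $z$ only through its piece. List these analyses and apply (1).

For Corollary 4.2, we first recall the classical expansion of Owen's endpoints for a real sample $X$ of size $m$. Put $z_i=(X_i-\bar X)/\sqrt m$. Then $\|z\|_2\to\sigma_0$ and $\max_i|z_i|\to0$ in probability. Substituting $v_i=mp_i-1$,
$$\sqrt m\,(e_+(X)-\bar X)=\max\Big\{\sum_iv_iz_i:\ \sum_iv_i=0,\ \sum_i[v_i-\log(1+v_i)]\le c/2\Big\}.$$

For any fixed $0<c'<\sqrt c$, the choice $v=c'z/\|z\|_2$ is feasible with probability tending to one. This gives the lower bound $\sigma_0\sqrt c-o_p(1)$. For the upper bound, sum the inequality
$$sv\le[v-\log(1+v)]+[-s-\log(1-s)]\qquad(s<1,\ v>-1)$$
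over $v=v_i$ and $s=\sqrt c\,z_i/\sigma_0$. This gives $\sigma_0\sqrt c+o_p(1)$. The same argument applies to $e_-$. By the central limit theorem,
$$\sqrt m\,(e_\pm(X)-\mu_0)/\sigma_0\xrightarrow{D}N(\pm\sqrt c,1). \tag{16}$$

The mechanism maps each record to the nearest point of $\mathcal X=\{j/m:j\in\mathbb Z,\ |j|\le m^2\}$. With probability tending to one, this moves each of $m$ real observations by at most $1/m$. The endpoints $e_\pm$ are 1-Lipschitz in the supremum norm, so (16) also holds for the rounded sample.

List the analyses $\mathbb I(e_\pm\le x)$ for $x\in\mathcal X$, and take $\alpha=1/\log m$. Both $K$ and $|\mathcal X|$ are polynomial in $m$, even after polynomially many additions to the list. Theorem 2.2 with $\delta=n^{-2}$ requires $O(m\log^{15/2}n)$ records, and Theorem 2.3 requires $m^{1+o(1)}$.

By (1), the distribution functions of $e_\pm(Y)$ agree on the grid, to within $\alpha$, with those for the rounded real sample. The mesh is $o(m^{-1/2})$ and the limits in (16) are continuous. By monotonicity, (16) therefore holds for $Y$. Finally,
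$$1-\mathbb P(e_-(Y)>\mu_0)-\mathbb P(e_+(Y)<\mu_0)\longrightarrow\mathbb P(\chi^2_1\le c).\qquad∎$$
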